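# An Asymptotically Sharp Lower Bound for Deterministic Mixed Equilibrium Algorithms with Feasible Resolvent Centers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study mixed equilibrium problems with a monotone bifunction and an inverse strongly monotone mapping $F$ on a closed convex subset $C$ of an infinite-dimensional real Hilbert space, when the resolvent may be evaluated only at points of $C$. Suppose that some solution $x^*$ lies within a fixed distance of the starting point and satisfies $\|Fx^*\|\le G$. We prove that the smallest worst-case residual attainable by a deterministic method with a known budget of $N$ evaluations is $(G/2+o(1))\sqrt{\ln N/N}$. Without the restriction, the rate $O(1/N)$ is available. We also show that the optimal deterministic relative error in recovering one resolvent value outside $C$ is of order $1/\sqrt N$.

## 1. Introduction

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. Given a monotone bifunction $\Theta:C\times C\to\mathbb R$, a convex function $\varphi:C\to\mathbb R$ and a mapping $F:C\to H$, the mixed equilibrium problem asks for $u\in C$ with

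$$\Theta(u,y)+\varphi(y)-\varphi(u)+\langle Fu,y-u\rangle\ge0,\quad\forall y\in C.\tag{1.1}$$

We write EP for its solution set. The case $\varphi=0$, $F=0$ is the equilibrium problem of Blum and Oettli [2]. The case $\varphi=0$ was treated by S. Takahashi and W. Takahashi [3], and the general case by Peng and Yao [4]. The algorithms in [3, 4] use the resolvent $S_r$, which sends $z$ to the point $u\in C$ such that

$$\Theta(u,y)+\varphi(y)-\varphi(u)+\frac1r\langle y-u,u-z\rangle\ge0,\quad\forall y\in C.\tag{1.2}$$

We call $z$ the *center* and $r>0$ the *step*.

In 2010, Liou [1] coupled (1.1) with an inclusion $0\in Bx+Rx$ and proposed the iteration

$$u_n=S_r(x_n-rFx_n),\qquad x_{n+1}=P_C\big[(I-\alpha_nA)(I+\lambda R)^{-1}(I-\lambda B)u_n\big].\tag{1.3}$$

Here $F,B:C\to C$ are $\alpha$- and $\beta$-inverse strongly monotone, $R$ is maximal monotone, $A$ is bounded, linear and strongly positive, $0<r<2\alpha$, and $0<\lambda<2\beta$. Suppose that (H1)–(H5) below hold, that the set $\Omega$ of common solutions is nonempty, and that $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\alpha_{n+1}/\alpha_n\to1$. Then [1, Theorem 3.2] gives strong convergence to the point $x^*\in\Omega$ with $\langle Ax^*,y-x^*\rangle\ge0$ for all $y\in\Omega$.

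The projection in (1.3) keeps the iterates in $C$, and [1, Lemma 2.1] introduces $S_r$ as a mapping of $C$ into $C$. Yet the center $x_n-rFx_n$ may lie outside $C$. This raises no question of existence, since $S_r$ is defined on all of $H$ [5]. It does raise the question whether the result can be improved so that only centers in $C$ are used. That restriction is forced, for example, when $S_r$ is supplied by an implicit time-stepping routine that accepts only admissible states.

For unrestricted centers, fast rates are known. If $B=R=0$, $A=I$, $x_0=0\in C$ and $\alpha_n=1/(n+2)$, then (1.3) is Halpern's iteration [6], and Lieder's estimate [7] gives

$$\|x_N-u_N\|\le\frac{2\|x^*\|}{N+1}.\tag{1.4}$$

Park and Ryu [8] proved that no deterministic method for general nonexpansive mappings does better. Their lower bound, like those of Woodworth and Srebro [9] for proximal oracles, places no restriction on the query points.

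Methods with feasible centers are also classical. Passty [10] alternated two resolvents with vanishing steps and proved ergodic convergence. Bauschke, Combettes and Reich [11] showed that a fixed step leads to a regularized problem instead. Bačák [12] used vanishing steps for convex minimization in Hadamard spaces, where no exterior center exists. Very recently, Sulaver [13] determined how fast the step may vanish in a viscosity scheme for common solutions. These works concern particular iterations. To our knowledge, no lower bound was known that separates arbitrary methods with feasible centers from (1.4).

In this paper we determine the cost of the restriction for deterministic methods in infinite dimension. Fix $\sigma>0$ and measure accuracy by

$$\operatorname{res}(x)=\frac1\sigma\big\|x-S_\sigma(x-\sigma Fx)\big\|,\qquad x\in C.\tag{1.5}$$

This quantity vanishes exactly on EP, and for $\sigma=r$ it is the left side of (1.4) divided by $r$. Consider the problems with $0\in C$ that have a solution with $\|x^*\|\le D$ and $\|Fx^*\|\le G$. Let $\mathcal E_N$ be the least worst-case residual attainable with $N$ resolvent evaluations whose centers in $C$ and steps are chosen adaptively. For fixed $\alpha,D,G,\sigma>0$, Theorems 3.2 and 3.4 give

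$$\boxed{\ \lim_{N\to\infty}\sqrt{\frac N{\ln N}}\;\mathcal E_N=\frac G2\ }\tag{1.6}$$

Thus residual $\epsilon$ costs $(1+o(1))\,G^2\ln(1/\epsilon)/(2\epsilon^2)$ evaluations, in place of $O(1/\epsilon)$. The lower bound already holds when $C$ is a half-space and $F$ is constant. We also show that the convergence theorem of [1] can be retained with feasible centers, but not if the steps are bounded away from zero.

## 2. Preliminaries

The normal cone at $x\in C$ is $N_C(x)=\{n:\langle n,y-x\rangle\le0\ \forall y\in C\}$. The operator $N_C$ is monotone, and $x=P_Cz$ if and only if $z-x\in N_C(x)$. The mapping $F$ is $\alpha$-inverse strongly monotone when $\langle Fx-Fy,x-y\rangle\ge\alpha\|Fx-Fy\|^2$ on $C$.

For $x,a,b\in H$ and $\kappa\ge0$, we have

$$\langle x-a,x-b\rangle\le\kappa\quad\Longrightarrow\quad\|x\|\le\sqrt{\|a\|^2+\|b\|^2}+\sqrt\kappa.\tag{2.1}$$

Indeed, the hypothesis says $\|x-\frac{a+b}2\|^2\le\|\frac{a-b}2\|^2+\kappa$, and the parallelogram law bounds $\|\frac{a+b}2\|+\|\frac{a-b}2\|$ by $\sqrt{\|a\|^2+\|b\|^2}$.

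As in [1], $\varphi$ is convex and lower semicontinuous, and the following conditions are in force:

- **(H1)** $\Theta$ vanishes on the diagonal.
- **(H2)** $\Theta(x,y)+\Theta(y,x)\le0$ on $C\times C$.
- **(H3)** $\Theta$ is weakly upper semicontinuous in its first variable.
- **(H4)** $\Theta$ is convex and lower semicontinuous in its second variable.
- **(H5)** Given $x\in C$ and $r>0$, some $y_x\in C$ satisfies $\Theta(z,y_x)+\varphi(y_x)-\varphi(z)+\frac1r\langle y_x-z,z-x\rangle<0$ for all $z\in C$ outside a bounded set.

**Lemma 2.1** (see [5], applied to $\Theta(x,y)+\varphi(y)-\varphi(x)$). *Under (H1)–(H4), problem (1.2) has exactly one solution $S_rz$ for each $z\in H$ and $r>0$. The mapping $S_r$ is firmly nonexpansive. In particular, $I-S_r$ and $2S_r-I$ are nonexpansive.*

For $u\in C$, put

$$Mu=\{w\in H:\Theta(u,y)+\varphi(y)-\varphi(u)\ge\langle w,y-u\rangle\ \ \forall y\in C\}.$$

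By (H2), $M$ is monotone. The definitions give

$$u=S_rz\iff\frac{z-u}r\in Mu,\qquad u\in\mathrm{EP}\iff-Fu\in Mu,\qquad Mu+N_C(u)\subset Mu.\tag{2.2}$$

**Lemma 2.2** (Kirszbraun–Valentine, see [14]). *A nonexpansive mapping from a subset of one real Hilbert space into another has a nonexpansive extension to the whole space.*

The next lemma is a finite form of Krauss's representation of monotone operators by saddle functions [15].

**Lemma 2.3.** *Let $\{(x_i,w_i)\}_{i=1}^m\subset C\times H$ be a monotone set, and let $\varphi=0$. There is a Lipschitz, antisymmetric, concave-convex bifunction $\Theta$ satisfying (H1)–(H5) for which $w_i\in Mx_i$ for every $i$.*

*Proof.* Let $L=\max_i\|w_i\|$. For a probability vector $\pi$, write $x_\pi=\sum_i\pi_ix_i$, and define

$$\Phi(x,y)=\max_\pi\Big\{\sum_i\pi_i\langle w_i,y-x_i\rangle-L\|x-x_\pi\|\Big\},\qquad\Theta(x,y)=\frac{\Phi(x,y)-\Phi(y,x)}2.$$

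The expression in braces is jointly concave in $(x,\pi)$ and affine in $y$. Hence $\Phi$ and $\Theta$ are concave in $x$, convex in $y$, and $L$-Lipschitz in each variable. This gives (H1)–(H4). Since $\Theta(z,x)\le L\|z-x\|$, condition (H5) holds with $y_x=x$.

Clearly $\Phi(x_k,y)\ge\langle w_k,y-x_k\rangle$. Monotonicity gives $\langle w_i,x_k-x_i\rangle\le\langle w_k,x_k-x_i\rangle$, so

$$\Phi(y,x_k)\le\max_\pi\big\{\langle w_k,x_k-x_\pi\rangle-L\|y-x_\pi\|\big\}\le\langle w_k,x_k-y\rangle.$$

Therefore $\Theta(x_k,y)\ge\langle w_k,y-x_k\rangle$. ∎

For a real Hilbert space $Y$, define $Q(y,b,\theta)=\langle y,b\rangle+\theta^2$ on $Y\times Y\times\mathbb R$. Call a set $\Gamma$ of triples *admissible* if $Q(p-p')\ge0$ for all $p,p'\in\Gamma$. The following lemma uses Minty's change of variables [16].

**Lemma 2.4.** *Let $\Gamma$ be admissible, $z\in Y$, $r>0$ and $\theta\in\mathbb R$. There are $y,b\in Y$ with $y+rb=z$ such that $\Gamma\cup\{(y,b,\theta)\}$ is admissible.*

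*Proof.* We have $4rQ(y,b,\theta)=\|y+rb\|^2+4r\theta^2-\|y-rb\|^2$. Thus a set is admissible exactly when $(y+rb,2\sqrt r\,\theta)\mapsto y-rb$ is a well-defined nonexpansive mapping on it. Extend the mapping belonging to $\Gamma$ by Lemma 2.2, and let $z'$ be its value at $(z,2\sqrt r\,\theta)$. Take $y=(z+z')/2$ and $b=(z-z')/(2r)$. ∎

## 3. Main Results

We begin with the class of problems and the class of methods. We then give an algorithm, prove the matching lower bound, and return to iteration (1.3).

Fix $\alpha,D,G,\sigma>0$. Let $\mathcal P$ consist of all problems $(C,\Theta,\varphi,F)$ as in Section 2 such that $0\in C$, $F$ is $\alpha$-inverse strongly monotone, and some $x^*\in\mathrm{EP}$ satisfies

$$\|x^*\|\le D,\qquad\|Fx^*\|\le G.$$

A *feasible method with $N$ calls* is a deterministic procedure that is given $C,\varphi,F$ and $\alpha,D,G,\sigma,N$. It chooses $N$ pairs $(z,r)\in C\times(0,\infty)$ in turn and receives $S_rz$ for each. Every choice may depend arbitrarily on the earlier answers. It then outputs a point $\hat x\in C$. It has no other access to $\Theta$, and all other computation is free. We set

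$$\mathcal E_N=\inf_{\text{feasible methods}}\ \sup_{\mathcal P}\ \operatorname{res}(\hat x).$$

**Algorithm 3.1.** Given $N\ge3$, put

$$\mu=\frac1{\sqrt N},\quad r_0=\frac{\ln^3N}{\sqrt N},\quad\gamma=(Nr_0)^{-1/N},\quad r_k=r_0\gamma^k,\quad\omega=\frac{2\gamma\alpha}{\alpha+r_0},$$

so that $r_N=1/N$. Starting from $x_0=0$, compute for $k=0,\dots,N-1$

$$u_k=S_{r_k}x_k,\qquad x_{k+1}=P_C\left[\frac{x_k-\omega(x_k-u_k+r_kFx_k)}{1+\mu\omega r_k}\right],\tag{3.1}$$

and output $x_N$.

The denominator plays the role of $I-\alpha_nA$ in (1.3), with $A=I$. All centers lie in $C$, and the parameters do not involve $D$, $G$ or $\sigma$.

**Theorem 3.2.** *As $N\to\infty$, the output of Algorithm 3.1 satisfies, uniformly on $\mathcal P$,*

$$\operatorname{res}(x_N)\le\Big(\frac G2+o(1)\Big)\sqrt{\frac{\ln N}N}.$$

*Proof.* The terms $O(\cdot)$ and $o(\cdot)$ below depend only on $N,\alpha,D,G,\sigma$. Put

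$$h_k=\omega r_k,\qquad\eta=\frac{1-\gamma}\omega=\frac{r_k-r_{k+1}}{h_k}.$$

Since $-N\ln\gamma=\frac12\ln N+3\ln\ln N$ and $\omega\to2$, we have

$$\eta=(1+o(1))\frac{\ln N}{4N}.\tag{3.2}$$

For the analysis only, define also $u_N=S_{r_N}x_N$. Write

$$w_k=\frac{x_k-u_k}{r_k}\in Mu_k,\qquad f_k=Fx_k,\qquad f^*=Fx^*,\qquad d_k=\frac{x_k-x_{k+1}}{h_k}.$$

By (3.1), the vector $n_{k+1}=d_k-w_k-f_k-\mu x_{k+1}$ belongs to $N_C(x_{k+1})$. Set $n_0=0$ and

$$e_k=w_k+f_k+n_k+\mu x_k,\qquad V_k=\|e_k\|^2-\eta\|w_k\|^2.$$

The argument has four steps:

1. $V_{k+1}\le(1+\mu h_k)^{-2}V_k$;
2. $\|e_N\|\le\sqrt\eta\,\|w_N\|+N^{-1/2}$ for large $N$;
3. $\|w_N+f_N+n_N\|\le(G+o(1))\sqrt\eta$ and $\|w_N\|\le\|w_N+n_N\|\le G+o(1)$;
4. $\operatorname{res}(x_N)\le(G+o(1))\sqrt\eta$.

*Proof of (1).* Let $\Delta$ denote the increment from index $k$ to $k+1$. We have $d_k-e_k=\Delta n+\mu\Delta x$ and $\Delta x=-h_kd_k$. Monotonicity of $N_C$ gives $\langle e_k-d_k,d_k\rangle\ge\mu h_k\|d_k\|^2$, and hence

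$$\|d_k\|\le(1+\mu h_k)^{-1}\|e_k\|.\tag{3.3}$$

Monotonicity of $M$ gives

$$\langle\Delta w,\Delta x\rangle\ge\langle\Delta w,r_{k+1}w_{k+1}-r_kw_k\rangle=\frac{r_k+r_{k+1}}2\|\Delta w\|^2-\frac{\eta h_k}2\big(\|w_{k+1}\|^2-\|w_k\|^2\big).$$

Add $\langle\Delta f,\Delta x\rangle\ge\alpha\|\Delta f\|^2$, and use $r_k\ge r_{k+1}$ together with

$$r_{k+1}\|\Delta w\|^2+\alpha\|\Delta f\|^2\ge\frac{r_{k+1}\alpha}{r_{k+1}+\alpha}\|\Delta w+\Delta f\|^2\ge\frac{h_k}2\|\Delta w+\Delta f\|^2.$$

After division by $h_k/2$, the result is

$$2\langle d_k,\Delta w+\Delta f\rangle+\|\Delta w+\Delta f\|^2\le\eta\big(\|w_{k+1}\|^2-\|w_k\|^2\big).$$

Since $e_{k+1}=d_k+\Delta w+\Delta f$, this says $V_{k+1}\le\|d_k\|^2-\eta\|w_k\|^2$. Now (3.3) yields (1).

*Proof of (2).* We have $S_{r_0}(x^*-r_0f^*)=x^*$. Nonexpansiveness of $I-S_{r_0}$ therefore gives $\|w_0+f^*\|\le D/r_0+G$. Also $\|f_0-f^*\|\le D/\alpha$. Thus $V_0\le\|e_0\|^2=O(N)$. By (3.2),

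$$\mu\sum_{k<N}h_k=\frac{\mu(r_0-r_N)}\eta=(4+o(1))\ln^2N.$$

For large $N$ we have $\mu h_k\le1$, so $(1+\mu h_k)^{-2}\le\exp(-\mu h_k)$. Step (1) then gives $V_N\le1/N$ for large $N$, which implies (2).

*Proof of (3).* We drop the subscript $N$ and write $p=w+f+n$. Since $u=x-rw\in C$ and $n\in N_C(x)$, we have $\langle n,w\rangle\ge0$. Hence

$$\|w\|\le\|w+n\|=\|p-f\|.\tag{3.4}$$

Next, $\langle w+f^*,u-x^*\rangle\ge0$ and $\langle n,x-x^*\rangle\ge0$, so

$$\langle p,x-x^*\rangle\ge r\langle w+f^*,w\rangle+\alpha\|f-f^*\|^2\ge-\frac{rG^2}4+\alpha\|f-f^*\|^2.$$

Expanding the squared norm of $e-\mu x^*=p+\mu(x-x^*)$, we obtain

$$\|p\|^2+2\mu\alpha\|f-f^*\|^2\le X^2,\qquad X:=\|e\|+\mu D+G\sqrt{\mu r}.$$

Consequently $\|p\|\le X$ and $\|p-f\|\le G+\kappa X$, where $\kappa=1+(2\mu\alpha)^{-1/2}=O(N^{1/4})$. By (2) and (3.4),

$$X\le\sqrt\eta\,(G+\kappa X)+O(N^{-1/2}).$$

Here $\kappa\sqrt\eta\to0$ and $N^{-1/2}=o(\sqrt\eta)$. It follows that $X\le(G+o(1))\sqrt\eta$ and $\kappa X\to0$, which proves (3).

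*Proof of (4).* Let $\bar x=S_\sigma(x-\sigma f)$ and $\xi=(x-\bar x)/\sigma$. Then $\xi-f\in M\bar x$, so

$$0\le\langle\xi-f-w,\bar x-u\rangle=\langle\xi-p+n,\,rw-\sigma\xi\rangle.$$

Since $\langle n,-\sigma\xi\rangle=\langle n,\bar x-x\rangle\le0$, we get

$$\Big\langle\xi-p,\ \xi-\frac r\sigma w\Big\rangle\le\frac r\sigma\langle n,w\rangle\le\frac r{4\sigma}\|n+w\|^2.$$

Recall that $r=1/N$. By (2.1) and (3), $\operatorname{res}(x)=\|\xi\|\le\|p\|+O(N^{-1/2})$. This proves (4), and the theorem follows from (3.2). ∎

For the lower bound we use a resisting oracle in the sense of Nemirovsky and Yudin [17], with new orthogonal directions as in [8]. The bifunction will push every center into the interior of a half-space, by an amount at least proportional to the step. A call with a long step therefore misses what happens near the boundary, while a call with a short step makes little progress. We place an independent difficulty at each of about $\ln N$ distances from the boundary. The next lemma treats one of them.

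**Lemma 3.3.** *Let $Y$ be infinite-dimensional. Suppose that requests $(z_k,r_k,\theta_k)\in Y\times(0,\infty)\times[0,\infty)$ arrive one at a time, possibly depending on earlier answers. One can answer them by pairs $(y_k,b_k)$ with $y_k+r_kb_k=z_k$ so that the triples $(y_k,b_k,\theta_k)$ form an admissible set and, after each request $k$, some $v_k\in Y$ satisfies*

$$\|v_k\|^2=\sum_{i\le k,\ \theta_i>0}r_i,\qquad\langle y_i,b_i\rangle\ge-\theta_i^2,\qquad\langle v_k,b_i\rangle\le-\theta_i\quad(i\le k).\tag{3.5}$$

*Proof.* Start with $v_0=0$. At request $k$, write $v=v_{k-1}$ and $r=r_k$. If $\theta_k=0$, put

$$\xi=(2v,0,0),\qquad v_k=v.$$

If $\theta_k>0$, choose a unit vector $e$ orthogonal to $v$, $z_k$ and all earlier $y_i,b_i$, and put

$$\xi=\big(2v+\sqrt r\,e,\ -e/\sqrt r,\ 1\big),\qquad v_k=v+\sqrt r\,e.$$

In both cases $Q(\xi)=0$, the vector $v_k$ has the required norm, and the inequalities in (3.5) persist for $i<k$. For a triple $p=(y,b,\theta)$ we have $Q(p-\tau\xi)=Q(p)-\tau\Lambda(p)$, where

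$$\Lambda(p)=\begin{cases}2\langle v,b\rangle,&\theta_k=0,\\2\langle v,b\rangle+\sqrt r\langle e,b\rangle-\langle e,y\rangle/\sqrt r+2\theta,&\theta_k>0.\end{cases}$$

Each earlier triple satisfies $Q(p)\ge0$ and $\Lambda(p)\le0$. Hence the earlier triples, together with the ray $\{\tau\xi:\tau\ge0\}$, form an admissible set.

Apply Lemma 2.4 to this set to obtain $p=(y_k,b_k,\theta_k)$. Taking $\tau=0$ gives $Q(p)\ge0$, and letting $\tau\to\infty$ gives $\Lambda(p)\le0$. If $\theta_k>0$, then $\langle e,y_k\rangle=-r\langle e,b_k\rangle$ because $e\perp z_k$. Thus in both cases $\Lambda(p)=2(\langle v_k,b_k\rangle+\theta_k)$, which proves (3.5) for $i=k$. The ray is discarded before the next request. ∎

**The half-space construction.** Let $H$ be infinite-dimensional. Write $H=Y\times\mathbb R$, where $Y=Y_1\oplus\dots\oplus Y_J$ is an orthogonal sum of infinite-dimensional spaces. Superscripts denote components in this sum. Take $C=Y\times[0,\infty)$ and $\varphi=0$. Given positive numbers $\varepsilon,g_j,\delta_j$, define for $t\ge0$

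$$a_j=\sqrt{g_j\delta_j},\qquad\theta^j(t)=a_j\Big(1-\frac t{\delta_j}\Big)_+,\qquad c(t)=\varepsilon+\sum_{j=1}^Jg_j\Big(1-\frac t{\delta_j}\Big)_+.$$

The function $(1-t/\delta_j)_+$ is nonincreasing and $1/\delta_j$-Lipschitz. Therefore

$$\sum_j\big(\theta^j(t)-\theta^j(t')\big)^2\le\big(c(t')-c(t)\big)(t-t').\tag{3.6}$$

Run one copy of Lemma 3.3 in each $Y_j$. To *process* $(z,r,t)\in Y\times(0,\infty)\times[0,\infty)$ means to submit $(z^j,r,\theta^j(t))$ to copy $j$ for every $j$, assemble the answers into $y,b\in Y$, and record the pair

$$\big((y,t),\ (b,-c(t))\big)\in C\times H.\tag{3.7}$$

By admissibility and (3.6), the recorded pairs form a monotone set.

A call with center $(z,s)\in C$ and step $r$ is answered as follows. The function $t\mapsto t-rc(t)$ is continuous, strictly increasing, unbounded, and negative at $0$. Let $t>0$ be the solution of $t-rc(t)=s$. Process $(z,r,t)$ and return $(y,t)$. We call $t$ the *height* of the call. Feasibility of the center means $s\ge0$, and gives

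$$r\le\frac t{c(t)}.\tag{3.8}$$

After the $N$ calls, let $\ell_j$ be the sum of the steps of the calls with height less than $\delta_j$.

Finally, we may apply Lemma 2.3 to any finite monotone subset of $C\times H$ containing the recorded pairs. Since $(z,s)=(y,t)+r(b,-c(t))$, all our answers are true resolvent values for the resulting $\Theta$, by (2.2). By induction on the calls, a deterministic method run on this fixed $\Theta$ makes the same calls and has the same output.

**Theorem 3.4.** *Let $H$ be infinite-dimensional and let $0<G'<G$. For all sufficiently large $N$ and every feasible method with $N$ calls, there is a problem in $\mathcal P$ on which*

$$\operatorname{res}(\hat x)\ge\frac{G'}2\sqrt{\frac{\ln N}N}.$$

*In this problem $C$ is a half-space, $\varphi=0$, $F:C\to C$ is constant, and $\Theta$ is Lipschitz, antisymmetric and concave-convex. Together with Theorem 3.2, this proves (1.6).*

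*Proof.* Fix $q\in(0,1)$ and $\varepsilon\in(0,G/2)$ such that $K=G-2\varepsilon$ satisfies

$$\frac{1-q}{\ln(1/q)}K^2>G'^2.\tag{3.9}$$

Let $\delta_j=q^j/(\sqrt N\ln N)$, and let $J$ be the largest integer with $\delta_J\ge\ln N/N$. Then

$$J=(1+o(1))\frac{\ln N}{2\ln(1/q)}.\tag{3.10}$$

Put $G_j=K\sqrt{j/J}$ and $g_j=G_j-G_{j-1}$, so that $c(0)=G-\varepsilon$. Let $F\equiv(0,G)$, which is $\alpha$-inverse strongly monotone for every $\alpha$. Answer the calls by the half-space construction, and let $\hat x=(\hat y,\hat s)$ be the output.

We proceed in three steps, each valid for all $N$ beyond a threshold independent of the method:

1. $\sum_ja_j^2/(\ell_j+\sigma)\ge G'^2\ln N/(4N)$;
2. the answers come from a problem in $\mathcal P$;
3. for this problem, $\operatorname{res}(\hat x)^2\ge\min\{\varepsilon^2,\ \sum_ja_j^2/(\ell_j+\sigma)\}$.

*Proof of (1).* Since $g_j\le K/\sqrt J$, for large $N$ and all $i\le J$ we have

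$$c(\delta_i)=\varepsilon+\sum_{j\le i}g_j(1-q^{i-j})\ge\varepsilon+G_i-\frac K{(1-q)\sqrt J}\ge G_i.$$

Introduce the weights $m_j=(1-q)G_j/\delta_j$. They satisfy

$$\sum_{j\le i}m_j\le(1-q)\frac{G_i}{\delta_i}\sum_{j\le i}q^{i-j}\le\frac{G_i}{\delta_i}\le\frac{c(\delta_i)}{\delta_i}.\tag{3.11}$$

Consider a call with step $r$ and height $t<\delta_1$, and let $i\le J$ be the largest index with $t<\delta_i$. Since $t/c(t)$ is increasing, (3.8) gives $r\le\delta_i/c(\delta_i)$. The contribution of this call to $\sum_jm_j\ell_j$ is therefore $r\sum_{j\le i}m_j\le1$. Calls of height at least $\delta_1$ contribute nothing. Using also (3.11) with $i=J$, we obtain

$$\sum_jm_j(\ell_j+\sigma)\le N\Big(1+\frac{\sigma G}{\ln N}\Big).$$

On the other hand,

$$a_j^2m_j=(1-q)g_jG_j\ge(1-q)\frac{G_j^2-G_{j-1}^2}2=\frac{(1-q)K^2}{2J}.$$

The Cauchy–Schwarz inequality now yields

$$\sum_j\frac{a_j^2}{\ell_j+\sigma}\ge\frac{\big(\sum_ja_j\sqrt{m_j}\big)^2}{\sum_jm_j(\ell_j+\sigma)}\ge\frac{(1-q)K^2J}{2N(1+\sigma G/\ln N)}.$$

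Step (1) follows from (3.9) and (3.10).

*Proof of (2).* We first process one more triple, which will determine the residual. If $\hat s\le\sigma\varepsilon$, put $\bar t=0$. Otherwise, let $\bar t>0$ solve

$$\bar t-\sigma c(\bar t)=\hat s-\sigma G.\tag{3.12}$$

A positive solution exists because the left side equals $\sigma\varepsilon-\sigma G$ at $0$. Process $(\hat y,\sigma,\bar t)$, and denote the resulting vectors by $\bar y,\bar b$.

Let $v^j$ be the current vector in (3.5) for copy $j$. Then $\|v^j\|^2\le\ell_j+\sigma$. Every triple $(y,b,\theta)$ of this copy has $0\le\theta\le a_j$, so (3.5) gives

$$\langle y-a_jv^j,b\rangle+(\theta-a_j)^2\ge-\theta^2+a_j\theta+(\theta-a_j)^2=a_j(a_j-\theta)\ge0.$$

Thus the triple $(a_jv^j,0,\theta^j(0))$ can be added without destroying admissibility. Put $x^*=\big(\sum_ja_jv^j,\,0\big)$. By (3.6), the pair $\big(x^*,(0,-c(0))\big)$ and the recorded pairs form a monotone set. Let $\Theta$ be given by Lemma 2.3 for this set.

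Since $(0,-\varepsilon)\in N_C(x^*)$, we have $-Fx^*=(0,-c(0))+(0,-\varepsilon)\in Mx^*$. Hence $x^*\in\mathrm{EP}$ and $\|Fx^*\|=G$. By (3.8), $\ell_j\le N\delta_1/\varepsilon$. Also $\sum_ja_j^2\le G\delta_1$. Therefore

$$\|x^*\|^2\le G\delta_1\Big(\frac{N\delta_1}\varepsilon+\sigma\Big)\longrightarrow0,$$

and the problem belongs to $\mathcal P$ for large $N$.

*Proof of (3).* We have

$$\frac{\hat x-\sigma F\hat x-(\bar y,\bar t)}\sigma=\Big(\bar b,\ \frac{\hat s-\bar t}\sigma-G\Big).$$

If $\bar t>0$, this vector equals $(\bar b,-c(\bar t))$ by (3.12). If $\bar t=0$, it equals $(\bar b,-c(0))$ plus the normal vector $(0,\hat s/\sigma-\varepsilon)$. In either case (2.2) gives $S_\sigma(\hat x-\sigma F\hat x)=(\bar y,\bar t)$.

If $\bar t>0$, then $\operatorname{res}(\hat x)\ge(\hat s-\bar t)/\sigma=G-c(\bar t)\ge\varepsilon$. If $\bar t=0$, then (3.5) gives $\langle v^j,\bar b^j\rangle\le-a_j$ for every $j$, and so

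$$\operatorname{res}(\hat x)^2\ge\sum_j\|\bar b^j\|^2\ge\sum_j\frac{a_j^2}{\ell_j+\sigma}.$$

This proves (3). Since $\varepsilon$ is fixed, the theorem follows. ∎

We next determine the order of the cost of simulating a single resolvent step of (1.3). Here the method is given a point $\bar z\in H$ and must approximate $S_\sigma\bar z$.

**Theorem 3.5.** *Let $\sigma>0$ and $N\ge1$.*

*(a) Given $\bar z\in H$, put $\tau_k=1/(2k+1)$, choose any $x_0\in H$, and compute*

$$z_k=P_C\big[(1-\tau_k)x_k+\tau_k\bar z\big],\qquad x_{k+1}=\frac{2S_{\sigma\tau_k}z_k-z_k+\tau_k\bar z}{1+\tau_k}.\tag{3.13}$$

*Then $\hat x=P_Cx_N$ satisfies $\|\hat x-S_\sigma\bar z\|\le\|\bar z-S_\sigma\bar z\|/(2\sqrt N)$.*

*(b) Let $H$ be infinite-dimensional. There are a half-space $C$ and a point $\bar z\notin C$ such that, for every feasible method with $N$ calls, some $\Theta$ satisfying (H1)–(H5) with $\varphi=0$ gives*

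$$\|\hat x-S_\sigma\bar z\|\ge\frac{\|\bar z-S_\sigma\bar z\|}{15\sqrt N}.$$

Iteration (3.13) is the Peaceman–Rachford method [18] with decreasing steps and projected centers.

*Proof of (a).* Let $u=S_\sigma\bar z$ and $w=\bar z-u$. Fix $k$, and write $\tau=\tau_k$ and $z^*=u+\tau w$. By (2.2), $S_{\sigma\tau}z^*=u$. Put $\zeta=(1-\tau)x_k+\tau\bar z$ and $n=\zeta-z_k\in N_C(z_k)$. Since $\langle n,z_k-u\rangle\ge0$,

$$\|\zeta-z^*\|^2\ge\|z_k-z^*\|^2+\|n\|^2-2\tau\langle n,w\rangle\ge\|z_k-z^*\|^2-\tau^2\|w\|^2.$$

Moreover, $\zeta-z^*=(1-\tau)(x_k-u)$ and

$$(1+\tau)(x_{k+1}-u)=(2S_{\sigma\tau}-I)z_k-(2S_{\sigma\tau}-I)z^*.$$

Using Lemma 2.1 and dividing by $\tau^2$, we find

$$4(k+1)^2\|x_{k+1}-u\|^2\le4k^2\|x_k-u\|^2+\|w\|^2.$$

Summation gives $\|x_N-u\|^2\le\|w\|^2/(4N)$. The final projection does not increase the distance to $u$.

*Proof of (b).* By rescaling $\Theta$ and the steps, we may assume $\sigma=1$. Use the half-space construction with $J=1$, $\varepsilon=g_1=1$ and $\delta_1=1/(4N)$, and let $\bar z=(0,-2)$. Then $a_1^2=1/(4N)$ and $c(0)=2$. By (3.8), $\ell_1\le1/4$.

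Let $(\hat y,\hat s)$ be the output. Process $(\hat y,\frac12,0)$ to obtain $y,b$ with $y+b/2=\hat y$. By (3.5), $\|b\|^2\ge4a_1^2/3$. Next process $(0,1,0)$ to obtain $y^*,b^*$ with $b^*=-y^*$. By (3.5) again, $\|b^*\|^2\le a_1^2$.

For the bifunction given by Lemma 2.3, we have $S_1\bar z=(y^*,0)$ and $\|\bar z-S_1\bar z\|^2\le17/4$. The last two triples have the same third coordinate, so $\langle b-b^*,y-y^*\rangle\ge0$. This means

$$\big\langle b-b^*,\ b-2(\hat y-y^*)\big\rangle\le0.$$

By (2.1), $4\|\hat y-y^*\|^2\ge\|b\|^2-\|b^*\|^2\ge a_1^2/3$. Hence

$$\|\hat x-S_1\bar z\|^2\ge\frac1{48N}\ge\frac{\|\bar z-S_1\bar z\|^2}{204N},$$

which implies (b). ∎

**Corollary 3.6.** *Assume the hypotheses of [1, Theorem 3.2] recalled in Section 1. In (1.3), replace $u_n$ by the output of Theorem 3.5(a) after $N_n$ calls, with $\sigma=r$ and $\bar z=x_n-rFx_n$. If $\alpha_n^2N_n\to\infty$, the modified sequence converges strongly to the same limit as (1.3).*

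*Proof.* Let $x_n$ and $\tilde x_n$ be the exact and modified sequences, and put $\rho_n=\|\tilde x_n-x_n\|$. The mapping $U=(I-S_r)(I-rF)$ is nonexpansive, and $L=\sup_n\|Ux_n\|$ is finite. By Theorem 3.5(a), the error in the $n$th resolvent is at most $(L+\rho_n)/(2\sqrt{N_n})$.

Since $A$ is bounded and strongly positive, there is $\nu>0$ with $\|I-\alpha_nA\|\le1-2\nu\alpha_n$ for large $n$. The other mappings in (1.3) are nonexpansive. Thus, for large $n$,

$$\rho_{n+1}\le(1-2\nu\alpha_n)\Big(\rho_n+\frac{L+\rho_n}{2\sqrt{N_n}}\Big)\le(1-\nu\alpha_n)\rho_n+o(\alpha_n).$$

Because $\sum\alpha_n=\infty$, this recursion forces $\rho_n\to0$; see [1, Lemma 2.3]. ∎

The steps used in Corollary 3.6 have infimum zero. This cannot be avoided.

**Example 3.7.** Fix $r_*>0$. Let $H=\mathbb R$, $C=[0,\infty)$, $F\equiv2$, $\varphi=0$ and $B=R=0$. For $i=0,1$, put

$$\psi_i(x)=-x+2i\,(r_*-x)_+,\qquad\Theta_i(x,y)=\psi_i(y)-\psi_i(x).$$

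Both bifunctions satisfy (H1)–(H5). Minimizing $\psi_i(x)+2x$ over $C$ shows that $\Omega=\{0\}$ for $i=0$ and $\Omega=\{r_*\}$ for $i=1$. For both, however, $S_rz=z+r$ whenever $z\in C$ and $r\ge r_*$. Hence no method restricted to such calls converges to a solution of both problems, even with infinitely many calls.

**Remark 3.8.** The limit (1.6) is taken with $\alpha,D,G,\sigma$ fixed, and Algorithm 3.1 uses the budget $N$. The lower bounds concern deterministic methods and general monotone bifunctions in infinite dimension. We do not determine the optimal rate for randomized methods, for fixed finite dimension, or for the case of an unknown $\varphi$ with $\Theta=0$.
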